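# Learning Syntactic Monoids by State Merging: a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dieck and Verwer (2023) state that state merging on the interfix-graph of a sample always returns the left and right Cayley graphs of a syntactic monoid. As printed, this theorem is false: on a sample of five words it fails for every order of merges. We give a short, self-contained proof of its full conclusion for exactly those runs where the conclusion is true, namely those whose completed output has commuting left and right transitions. The proof observes that the syntactic congruence is then itself a legal merge, so an algorithm that has stopped has already performed it. The same proof gives the conclusion for every sample and every order if the sink state is added before merging instead of afterwards.

## 1. Introduction

State-merging algorithms learn an automaton by identifying states of a structure built from a sample. Dieck and Verwer (2023) proposed running them on the *interfix-graph*, in which letters can be prepended as well as appended. Their main result, Theorem 10, makes three claims about the output: it agrees with the sample, its states are the syntactic classes of its language up to a sink, and its transitions form the two Cayley graphs of the syntactic monoid.

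The last two claims do not hold in general, so the theorem cannot be proved as printed. With positive words $a,b,bb$ and negative words $\lambda,aa$, every run merges $a$ with $b$. A monoid that identifies $a$ with $b$ must also identify $aa$ with $bb$, and these words have opposite labels.

What is missing is the identity $(a\cdot q)\cdot b=a\cdot(q\cdot b)$ between left and right transitions. Isolating it also simplifies the argument. The published proof follows a failed merge to a conflict, extracts a path and splits it into a prefix and a suffix. We only exhibit one legal merge, and we use no outside results.

Section 2 fixes notation, Section 3 proves the corrected theorem, and Section 4 verifies the counterexamples. This paper contributes:

- A short proof that the three claims hold together if and only if a completion of the output satisfies the identity. No weaker hypothesis can therefore suffice.
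- A change of one state in the input, after which the three claims hold unconditionally.
- Counterexamples to the printed theorem and to its companion on learning in the limit, and an order of merges that restores the latter.

### 1.1. Related Work

The interfix-graph and the three claims are due to Dieck and Verwer (2023). We know of no other proof or earlier correction of their theorem.

The algebra we need is known. Colcombet and Petrişan (2020, Section 6) show that a surjective recogniser with commuting left and right actions is a monoid recogniser, and that the minimal one is the syntactic monoid. Our proof is an elementary form of that argument, applied to the stopping condition of state merging on partial automata. The commutation identity is also an axiom of the biautomata of Klíma and Polák (2012). Urbat and Schröder (2020) reduce learning algebras to learning automata in the active setting.

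Treating merges as quotients is standard (Dupont et al., 1994). Our modified input is the Rees quotient (Rees, 1940) of the free monoid by the words that are not factors of the sample. Appendix A adapts the characteristic-sample argument of Oncina and García (1992); see de la Higuera et al. (1996) for the role of the merge order. The fallback in Section 5 follows an idea of Gold (1978).

## 2. Definitions and Notation

Let $\Sigma$ be a finite non-empty alphabet and $\lambda$ the empty word. A sample is a finite non-empty set $D\subset\Sigma^*$, partitioned into positive words $D^+$ and negative words $D^-$.

**Definition 1 (Two-sided automaton)** *An automaton has a finite set of states $Q$, a start state $e$, and disjoint sets $Q^+,Q^-\subseteq Q$ of states labelled accepting and rejecting. Each letter $a$ gives two partial maps on $Q$: the right transitions $q\mapsto q\cdot a$ and the left transitions $q\mapsto a\cdot q$. We call these $2|\Sigma|$ maps colours.*

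This is the partial DFA over a doubled alphabet used by Dieck and Verwer. We write $q\cdot w$ for the state reached from $q$ by reading $w$ along right transitions. We put $L_q=\{w\in\Sigma^*\mid e\cdot w=q\}$, and the *language* of the automaton is $L=\bigcup_{q\in Q^+}L_q$.

An automaton is *complete* if no transition is missing. It *commutes* if it is complete and

$$(a\cdot q)\cdot b=a\cdot(q\cdot b)\qquad\text{for all states } q \text{ and letters } a,b.\tag{1}$$

**Definition 2 (Completion)** *A complete automaton is its own completion. Any other automaton is completed by sending all missing transitions to one state, the sink. The sink is either a state of $Q$ or a new unlabelled state $0$. All its transitions must be loops, and the language must stay the same.*

These are the two ways in which Dieck and Verwer complete the output in their proof.

**Definition 3 (Syntactic monoid and Cayley automaton)** *Write $u\equiv_L v$ if $xuy\in L\iff xvy\in L$ for all $x,y\in\Sigma^*$. The classes $[w]$ form the syntactic monoid $\Sigma(L)$, with $[u][v]=[uv]$. A complete automaton with language $L$ is the Cayley automaton of $L$ if there is a bijection $\varphi$ from its states to $\Sigma(L)$ with*

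$$\varphi(e)=[\lambda],\qquad \varphi(q\cdot a)=\varphi(q)[a],\qquad \varphi(a\cdot q)=[a]\varphi(q).\tag{2}$$

Thus its right and left transitions are the right and left Cayley graphs of $\Sigma(L)$.

## 3. State-merging algorithm

Dieck and Verwer require merges to be deterministic, consistent and contiguous. We express these requirements through the equivalence "is merged with".

**Definition 4 (Admissible equivalence)** *An equivalence on $Q$ is admissible if it is:*

- ***deterministic:*** *whenever two equivalent states both have a transition of some colour, the two targets are equivalent;*
- ***consistent:*** *no accepting state is equivalent to a rejecting state.*

Contiguity says that the next automaton is the *quotient*. Its states are the equivalence classes, and each class inherits exactly the transitions and labels of its members.

> **Algorithm 1:** Generic state merging
>
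> **Input:** an automaton $A$
>
> **while** $A$ has an admissible equivalence other than equality, choose one and replace $A$ by its quotient
>
> **Output:** $A$

Usually one picks two distinct states, forms the least deterministic equivalence relating them, and calls them *mergeable* if it is consistent. This gives the same stopping condition, because deterministic equivalences are closed under intersection and any refinement of a consistent equivalence is consistent. Each merge lowers the number of states, so every run stops, and then:

**(T)** *Equality is the only admissible equivalence on the output.*

### 3.1. Interfix-Graph

**Definition 5 (Interfix-graph)** *The states of $I(D)$ are the interfixes (factors) of the words in $D$, with $e=\lambda$ and $Q^\pm=D^\pm$. The transitions $w\cdot a=wa$ and $a\cdot w=aw$ are present whenever their target is an interfix. We write $I^0(D)$ for the completion of $I(D)$ by a new sink $0$.*

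When $I^0(D)$ is the input, its sink takes part in merges like any other state.

**Lemma 6** *Every automaton obtained from $I(D)$ or $I^0(D)$ by merges has the following properties.*

- *(a) Every state is $e\cdot w$ for some word $w$.*
- *(b) $e\cdot w\in Q^+$ for $w\in D^+$, and $e\cdot w\in Q^-$ for $w\in D^-$.*
- *(c) For each letter $a$, either $a\cdot e$ and $e\cdot a$ are defined and equal, or no transition uses $a$.*
- *(d) If the input was $I^0(D)$, the automaton commutes.*

**Proof** The inputs satisfy (a)–(c) by definition. In $I^0(D)$, both sides of (1) equal $aqb$ if $q\neq0$ and $aqb$ is an interfix, and both equal $0$ otherwise. A quotient map is onto, preserves the start state, transitions and labels, and brings no unused colour into use. It therefore preserves all four properties. ■

For an output $A$ with states $Q$ and language $L$, the three claims of Dieck and Verwer's Theorem 10 are:

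- **(P1)** $D^+\subseteq L$ and $D^-\cap L=\emptyset$.
- **(P2)** $L_q$ is a class of $\equiv_L$ for every $q\in Q$, with at most one exception, and the classes are in bijection with $Q$ or with $Q\cup\{0\}$.
- **(P3)** Some completion of $A$ is the Cayley automaton of $L$.

**Theorem 7 (Learning a Syntactic Monoid, corrected)** *Let $A$ be the output of any run of Algorithm 1 on $I(D)$ or $I^0(D)$.*

- *(P1) always holds.*
- *(P2) and (P3) both hold if and only if some completion of $A$ commutes.*
- *If the input is $I^0(D)$, then (P1)–(P3) always hold, with no exceptional state.*

**Proof**

- The first statement is Lemma 6(b).

- If (P3) holds, the bijection $\varphi$ sends both sides of (1) to $[a]\varphi(q)[b]$, so the completion commutes.

  Conversely, let $B$ be a commuting completion, and put $h(w)=e\cdot w$ in $B$. By Lemma 6(c), $e\cdot a=a\cdot e$ in $B$. Applying (1) once for each letter of $w$ gives $(a\cdot e)\cdot w=a\cdot(e\cdot w)$. Hence
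  $$h(aw)=a\cdot h(w),\qquad h(wa)=h(w)\cdot a.\tag{3}$$
  The image of $h$ contains $Q$ by Lemma 6(a) and is closed under transitions by (3), so $h$ is onto. Also by (3), $h(u)=h(v)$ implies $h(xuy)=h(xvy)$ for all $x,y$, and so $u\equiv_L v$. Thus $\varphi(h(w))=[w]$ defines a map from the states of $B$ onto $\Sigma(L)$ that satisfies (2).

  Now consider the equivalence $\varphi(p)=\varphi(q)$ on $Q$. It is deterministic by (2). It is consistent because a state is accepting exactly when its image is a class contained in $L$. By (T) it is equality, so **$\varphi$ is injective on $Q$.**

  Hence $\varphi$ is a bijection, unless $B$ has a new sink $0$ and $\varphi(0)=\varphi(s)$ for some $s\in Q$. In that case $s$ is not accepting, and by (2) all its transitions lead to states with image $\varphi(0)$, that is, to $s$ or $0$. Identifying $0$ with $s$ gives a completion with sink $s$, on which $\varphi$ is a bijection satisfying (2). This proves (P3).

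  In the resulting completion, the words leading to $q$ form exactly the class $\varphi(q)$. A path that uses an added transition ends in the sink, so this class is $L_q$ for every $q$ other than the sink. This proves (P2).

- For the input $I^0(D)$, the output commutes by Lemma 6(d). The second statement applies, and no transition is added, so there is no exception. ■

For a suitable order of merges, the original input $I(D)$ also gives the right output once the sample is rich enough. Order words by length and then lexicographically, and let the *name* of a state be the least interfix merged into it. An *ordered run* always picks a mergeable pair whose larger name is least, and merges by the least deterministic equivalence relating that pair.

**Theorem 8 (Learning in the limit)** *For each regular language $K$ there is a finite set $C$ of words with the following property. If $D\supseteq C$ and $D^+=D\cap K$, then every ordered run on $I(D)$ returns the Cayley automaton of $K$.*

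Appendix A contains the proof.

## 4. Results on specific samples

We now show that the condition in Theorem 7 can fail for the input $I(D)$. In both examples $\Sigma=\{a,b\}$.

### 4.1. A sample on which every run fails

**Proposition 9** *Let $D^+=\{a,b,bb\}$ and $D^-=\{\lambda,aa\}$. Every run of Algorithm 1 on $I(D)$ violates both (P2) and (P3).*

**Proof** The interfixes are the five sample words, so every state is labelled. On either side, the transitions are $\lambda\to a\to aa$ for the letter $a$, and $\lambda\to b\to bb$ for the letter $b$. The label of a transition's target is therefore determined by its colour and the label of its source. This remains true in quotients, so "having the same label" is admissible at every stage. By (T), every run ends with this complete automaton:

| state $q$ | label | $q\cdot a=a\cdot q$ | $q\cdot b=b\cdot q$ |
|---|---|---|---|
| $e=\{\lambda,aa\}$ | rejecting | $p$ | $p$ |
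| $p=\{a,b,bb\}$ | accepting | $e$ | $p$ |

The set $L_p$ contains $a$ and $b$, which are incongruent because $aa\notin L$ and $ab\in L$. The set $L_e$ contains $\lambda$ and $ba$, which are incongruent because $a\in L$ and $aba\notin L$. So neither set is a class, and (P2) fails. Since $L_p=L$, there are at least four classes for two states, and (P3) fails as well. ■

The example locates the gap in the published proof. That proof treats a path of left and right transitions from the state of $w$ as ending in the state of the correspondingly extended word. This is equation (3), which fails here: $a\cdot(e\cdot b)=e$, whereas $e\cdot ab=p$. The proof also never shows that words reaching the same state are congruent. As the output above is complete, no other convention for completing it can help.

### 4.2. Arbitrarily large complete samples

**Proposition 10** *Let $n\ge2$, let $D$ consist of all words of length at most $n$, and let $D^+=\{a\}$. Some run on $I(D)$ violates (P3) and accepts $a^{n+1}$.*

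**Proof** Merge $\lambda$ with $a^n$ and then with $a^{n-1}b$. All three words are negative and the last two have no outgoing transitions, so these merges are admissible and force no others. Continue in any way. The output has $e\cdot a^n=e\cdot a^{n-1}b=e$, so it accepts $a^{n+1}$. If (P3) held, we would have $[a^n]=[a^{n-1}b]=[\lambda]$, and hence
$$[b]=[a^n][b]=[a][a^{n-1}b]=[a].$$
This contradicts (P1). ■

A learner that makes these merges is wrong infinitely often on an informant for $\{a\}$ that lists words by length. So Dieck and Verwer's Theorem 11, on learning in the limit, also needs a restriction on the order of merges, such as the one in Theorem 8.

## 5. Discussion

State merging supplies the minimality of the syntactic monoid through (T). It does not supply associativity, which is what (1) expresses. That property has to be checked on the output or built into the input.

Building it in has a cost. In $I^0(D)$ all non-interfixes lead to the same state, so the learned language is always finite or cofinite. It is better to combine the two inputs: perform an ordered run on $I(D)$, keep the output if some completion commutes, and otherwise run on $I^0(D)$. The test takes polynomial time, since there are at most $|Q|+1$ completions, each with $O(|Q||\Sigma|^2)$ instances of (1).

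By Theorem 7, this learner satisfies (P1)–(P3) on every sample, and it keeps the first output whenever that output satisfies them. By Theorem 8, it identifies every regular language in the limit from an informant. It therefore has both guarantees that Dieck and Verwer set out to obtain.

## Appendix A. Learning in the Limit

**Proof of Theorem 8** In this proof, congruence and classes refer to $\equiv_K$. Let $R$ be the finite set of least words of the classes, and put $S=R\cup R\Sigma\cup\Sigma R$. Let $C$ consist of $S$ and, for each incongruent pair $u,v\in S$, two words $xuy$ and $xvy$ of which exactly one is in $K$.

States containing incongruent words $u,v\in S$ are never mergeable. Indeed, appending $y$ and then prepending $x$, letter by letter, gives two paths with the same colours that end in oppositely labelled states.

We show that throughout the run each state, viewed as a set of interfixes, lies within one class. This is true at the start. While it holds, each transition multiplies the class by its letter on the corresponding side, so "lying in the same class" is admissible. Congruent states are then mergeable, and merging them preserves the invariant. It remains to show that the run only picks such pairs.

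Suppose some name lies outside $R$, and let $v$ be the least one. Since $\lambda\in R$, we can write $v=wa$ with $a\in\Sigma$. The state containing $w$ has a name $r\le w<v$, so $r\in R$, and $ra\in S$ is an interfix. By determinism, $ra$ lies in the state named $v$. Since $ra\le wa=v$, we get $v=ra\in S$.

The least word $u$ congruent to $v$ is an interfix with $u<v$, and by the invariant it names its own state. The states named $u$ and $v$ are thus mergeable, so the pair picked by the run has both names at most $v$. Both names therefore lie in $S$. As the pair is mergeable, they are congruent, and the invariant is preserved.

The run thus continues until all names lie in $R$. It then stops, because distinct words of $R$ are incongruent. As $R\subseteq D$, each class now contains exactly one state, which is accepting exactly when the class lies in $K$. As $R\Sigma\cup\Sigma R\subseteq D$, no transition is missing. Sending each state to its class is a bijection satisfying (2), so the output has language $K$ and is its Cayley automaton. ■
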